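# Dualities That Are Limits Of Conjugations

Claude

*Autonomous unpublished manuscript*

Conjugations, $\vee$-dualities and $\perp$-dualities are the basic examples of dualities associated to a binary operation $*$ on $\overline R$. All three are limits of conjugations under increasing changes of scale on $\overline R$, and we determine which other dualities are. For a uniform metric of Lévy type, the distance from an arbitrary duality to the rescaled conjugations equals the supremum of the depths of certain finite systems of inequalities, called cycles. If there is no cycle of order at most $n$, where $n\ge 6$, the distance is at most $11/\log_2 n$. This rate is optimal up to a constant factor, even for $*$-dualities where $*$ is symmetric, that is, infimum-preserving, commutative, associative, with a neutral element, and self-dual. Finally, a value $e<+\infty$ of the neutral element of a symmetric operation forces all its dualities to be limits of conjugations if and only if $e=0$.

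*Keywords:* Generalized conjugation, dualities, cancellation conditions, ordered monoids.

*2020 Mathematics Subject Classification:* 49N15, 06A15, 06F05.

## 1. Introduction

Generalized conjugation theory studies the transforms that can replace Fenchel's conjugate in optimization. Martínez-Legaz and Singer [10] brought the main kinds of such transforms into one scheme, which we first recall. Let $X$ and $W$ be non-empty sets and $\overline R=[-\infty,+\infty]$.

a) A mapping $\Delta:\overline R^X\to\overline R^W$ is a *duality* if, for all families $\{f_i\}$, including the empty one,
$$(\inf_i f_i)^\Delta=\sup_i f_i^\Delta. \tag{1.1}$$

b) A binary operation $*$ on $\overline R$ satisfies *condition* $(\alpha)$ if each function $t\mapsto t*c$ preserves arbitrary infima. It then has an inverse $*_l$, defined by $a*_lc\le b\Leftrightarrow a\le b*c$. The conjugate of an operation $*$ is $a\,\overline*\,c=-((-a)*c)$. *Condition* $(r)$ requires $*$ to be commutative and associative, with a neutral element $e$.

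c) A duality is a *$*$-duality* if $(f*d)^\Delta=f^\Delta\,\overline*\,d$ for all $f$ and all constants $d$.

For the upper addition $\dot+$ one obtains the Fenchel–Moreau conjugations. The maximum $\vee$ gives the $\vee$-dualities. The operation $\perp$, where $a\perp b=a$ if $a<b$ and $a\perp b=+\infty$ otherwise, gives the $\perp$-dualities. Under $(\alpha)$ and $(r)$, the $*$-dualities are exactly the mappings
$$f^\Delta(w)=-\inf_{x\in X}\{f(x)*(-\psi(x,w))\}, \tag{1.2}$$
with $\psi:X\times W\to\overline R$ arbitrary ([10], theorem 4.14). We call $*$ *symmetric* if it satisfies $(\alpha)$, $(r)$ and $\overline{*_l}=*$. By [10], theorem 4.16, the last equality says that the dual $\Delta'$ is again given by (1.2), with $X$ and $W$ interchanged, as for Fenchel's conjugate.

Transporting $\dot+$ by an increasing homeomorphism gives a new operation, whose dualities we call *rescaled conjugations*. As the scale degenerates, these approximate every $\vee$-duality and every $\perp$-duality (examples 2.7 and 2.8 below). So the three basic examples of [10] all lie in the closure of one of them. Is this true of every $*$-duality, and if not, how far from the conjugations is a given duality?

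The obstruction turns out to resemble a failure of cyclic monotonicity [14]. For an operation $*$, a *cycle of order $n$* is a system
$$a_i*c_i<b_i,\qquad b_i'<a_i'*c_i\qquad(i=1,\dots,n) \tag{1.3}$$
in which the $2n$ real numbers $a_i,b_i'$ are a rearrangement of the $2n$ numbers $b_i,a_i'$. Cycles and their depth can be defined for any duality. We shall prove that the distance to the rescaled conjugations is exactly the supremum of the depths. We shall also show that excluding cycles up to order $n$ guarantees an approximation of order $1/\log n$, and no better.

The closest earlier results belong to other subjects. Jenei and Fodor [8] showed that continuous triangular norms are uniform limits of additively generated ones. Continuity is not available here, since already $\perp$ is discontinuous. Conditions like the absence of (1.3) are the cancellation axioms of measurement theory, and deriving a scale from them by a linear alternative is Scott's method [15]; see also Narens [12]. It is known that in general no finite number of such axioms gives an exact additive representation [16], [3], [5]. It is also known that totally ordered commutative monoids may violate laws valid in ordered abelian groups [13], [2], [1]. Thus the mere existence of cycles is to be expected. To our knowledge, the distance formula, the sharp rate and the criterion on the neutral element are new.

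In Section 2 we shall define the distance and the cycles. Section 3 contains the distance formula and the upper estimate, for arbitrary dualities. In Section 4 we shall construct symmetric operations for which this estimate is sharp. In Section 5 we shall find the values of $e$ for which symmetry alone excludes cycles.

## 2. Rescaled conjugations and cycles

The notions recalled above involve only the order of $\overline R$ and the change of sign. We therefore fix an odd increasing homeomorphism of $\overline R$ onto $J=[-2,2]$, and regard functions and operations as taking their values in $J$. Thus $\pm\infty$ become $\pm2$. The signs $+$ and $-$ keep their ordinary meaning for real numbers.

A *kernel* is a function $k:J\to J$ preserving infima, that is, non-decreasing and right-continuous, with $k(2)=2$. We extend it to $R$ by $k(t)=-2$ for $t<-2$ and $k(t)=2$ for $t>2$.

Let $\varphi_{x,t}$ be equal to $t$ at $x$ and to $2$ elsewhere. If $\Delta$ is a duality, the functions $k_{xw}(t)=-(\varphi_{x,t})^\Delta(w)$ are kernels. Since $f=\inf_x\varphi_{x,f(x)}$, we have the representation of [9],
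$$f^\Delta(w)=-\inf_{x\in X}k_{xw}(f(x)). \tag{2.1}$$
Conversely, every family of kernels defines a duality by (2.1). The kernels of (1.2) have the form $t\mapsto t*c$. Those of a $\perp$-duality have the form $t\mapsto t\perp c$ ([10], theorem 4.25 and remark 4.26).

**Definition 2.1.** A *scale* is an increasing homeomorphism $\theta:J\to\overline R$. A duality $\Gamma$ is a *rescaled conjugation* if there are a scale $\theta$ and numbers $\gamma_{xw}\in\overline R$ such that its kernels are
$$h_{xw}(t)=\theta^{-1}(\theta(t)\dot+\gamma_{xw})\qquad(t\in J). \tag{2.2}$$
In other words, $-\theta\circ(-f^\Gamma)$ is the Fenchel–Moreau conjugate of $\theta\circ f$ for the coupling function $-\gamma$.

**Definition 2.2.** Let $\varepsilon>0$. Two dualities $\Delta,\Gamma:J^X\to J^W$ are *$\varepsilon$-close* if, for every $f\in J^X$,
$$((f+\varepsilon)\wedge2)^\Delta\le f^\Gamma+\varepsilon,\qquad((f+\varepsilon)\wedge2)^\Gamma\le f^\Delta+\varepsilon. \tag{2.3}$$
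We denote by $\rho(\Delta)$ the infimum of those $\varepsilon$ for which $\Delta$ is $\varepsilon$-close to some rescaled conjugation. If $\rho(\Delta)=0$, we say that $\Delta$ is a *limit of conjugations*.

**Remark 2.3.** Let $k_{xw}$ and $h_{xw}$ be the kernels of $\Delta$ and $\Gamma$. Then (2.3) is equivalent to
$$k_{xw}(t-\varepsilon)-\varepsilon\le h_{xw}(t)\le k_{xw}(t+\varepsilon)+\varepsilon\qquad(x\in X,\ w\in W,\ t\in R). \tag{2.4}$$
For one direction take $f=\varphi_{x,t}$, and for the other use (2.1). So we are using Lévy's distance between monotone functions, uniformly in $(x,w)$.

**Definition 2.4.** Let $k$ be a kernel, $\varepsilon\ge0$ and $a,b\in(-2,2)$. The pair $(a,b)$ lies *$\varepsilon$-above* $k$ if $k(a+\varepsilon)+\varepsilon<b$. It lies *$\varepsilon$-below* $k$ if $b<k(a-\varepsilon)-\varepsilon$.

A *cycle of order $n\ge 1$ and depth $\varepsilon$* of a duality $\Delta$ consists of kernels $k_1,\dots,k_n$ of $\Delta$, pairs $(a_i,b_i)$ lying $\varepsilon$-above $k_i$, and pairs $(a_i',b_i')$ lying $\varepsilon$-below $k_i$, such that
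$$(a_1,\dots,a_n,b_1',\dots,b_n')\ \text{ is a rearrangement of }\ (b_1,\dots,b_n,a_1',\dots,a_n'). \tag{2.5}$$
Repetitions are allowed. When no depth is mentioned, it is $0$. The cycles of an operation $*$ satisfying $(\alpha)$ are defined in the same way, using all the kernels $t\mapsto t*c$.

**Remark 2.5.** a) By (2.5), for every function $g$ with values in an abelian group,
$$\sum_i\big(g(b_i)-g(a_i)\big)=\sum_i\big(g(b_i')-g(a_i')\big). \tag{2.6}$$

b) A cycle of depth $\varepsilon$ has also every smaller depth. Conversely, take a cycle of depth $0$ and add a small $\varepsilon>0$ to all $a_i,b_i,a_i',b_i'$. The result has depth $\varepsilon$, since right-continuity gives $k_i(a_i+2\varepsilon)<b_i$, and $b_i'+2\varepsilon<k_i(a_i')$.

**Example 2.6.** A rescaled conjugation has no cycle. Indeed, by (2.2), a cycle would give $\theta(b_i)-\theta(a_i)>\gamma_i>\theta(b_i')-\theta(a_i')$ for every $i$, contrary to (2.6).

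**Example 2.7.** The operation $\vee$ has no cycle. If $a_i\vee c_i<b_i$ and $b_i'<a_i'\vee c_i$, then for large $M$ we have $M^{b_i}-M^{a_i}>M^{c_i}>M^{b_i'}-M^{a_i'}$, contrary to (2.6).

**Example 2.8.** The operation $\perp$ has no cycle. Here (1.3) gives $a_i<b_i\wedge c_i$, and either $b_i'<a_i'$ or $c_i\le a_i'$. For large $M$ we get $M^{-a_i}-M^{-b_i}>M^{-c_i}>M^{-a_i'}-M^{-b_i'}$, again contrary to (2.6).

## 3. The distance from a duality to the conjugations

We shall use Gordan's theorem: a finite system $\langle v_j,\xi\rangle>0$ has no solution $\xi$ if and only if some non-trivial non-negative combination of the $v_j$ vanishes.

**Proposition 3.1.** *Let $\varepsilon\ge0$ and let $N\ge2$ be an integer. If a duality $\Delta$ has no cycle of depth $\varepsilon$ and order at most $6^{N-1}$, then it is $(\varepsilon+4/N)$-close to a rescaled conjugation.*

**Proof.** Put $\delta=4/N$ and $G=\{-2+j\delta\mid 0<j<N\}$. Let $[t]$, $t\in G$, be the unit vectors of $R^G$. Consider the following finite set of vectors:

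(i) $[t+\delta]-[t]$, whenever $t,t+\delta\in G$;

(ii) $[b]+[a']-[a]-[b']$, whenever $a,b,a',b'\in G$ and, for some kernel $k$ of $\Delta$, the pair $(a,b)$ lies $\varepsilon$-above $k$ and $(a',b')$ lies $\varepsilon$-below $k$.

Suppose that a non-trivial non-negative combination of them vanishes, and choose one involving the least number $r$ of vectors. Any linear dependence among these $r$ vectors is proportional to the chosen one, since otherwise we could eliminate a vector. Hence their rank is $r-1$, and $r\le N$. By Cramer's rule, the coefficients can be taken to be absolute values of minors of order $r-1$ (the coefficient is $1$ if $r=1$). Each vector has Euclidean norm at most $\sqrt8$. By Hadamard's inequality, the coefficients are therefore integers whose sum is at most
$$N\,8^{(N-1)/2}\le(2\sqrt8)^{N-1}\le6^{N-1}.$$

List the vectors of type (ii) with their multiplicities, as $[b_i]+[a_i']-[a_i]-[b_i']$, $i=1,\dots,n$. Then $n\le6^{N-1}$, and $n\ge1$ because the vectors (i) are linearly independent.

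Given $t\in G$, add up the coordinates indexed by points $\ge t$. The vectors (i) contribute non-negatively. So the list of the $b_i,a_i'$ has at most as many terms $\ge t$ as the list of the $a_i,b_i'$. Consequently, when both lists are sorted, the first is termwise at most the second, and we can increase the $b_i$ and $a_i'$ so that (2.5) holds. Increasing $b_i$ keeps $(a_i,b_i)$ $\varepsilon$-above its kernel, and increasing $a_i'$ keeps $(a_i',b_i')$ $\varepsilon$-below it. We obtain a cycle of depth $\varepsilon$ and order $n$, a contradiction.

By Gordan's theorem, some $\xi\in R^G$ has positive scalar product with all the vectors (i) and (ii). By (i), $\xi$ is the restriction of a scale $\theta$. By (ii), for each kernel $k$ of $\Delta$ we can choose $\gamma\in R$ such that
$$\theta(b')-\theta(a')<\gamma<\theta(b)-\theta(a)$$
for all $(a,b)\in G^2$ lying $\varepsilon$-above $k$ and all $(a',b')\in G^2$ lying $\varepsilon$-below $k$. The kernel $h=\theta^{-1}(\theta\dot+\gamma)$ satisfies $h(a)<b$ and $h(a')>b'$ for these pairs. It remains to verify (2.4) with $\eta=\varepsilon+\delta$ in place of $\varepsilon$.

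Suppose that $h(t)>k(t+\eta)+\eta$. Then $t\ge-2$, $t+\eta<2$ and $h(t)>-2+\delta$. So $G$ contains points $a\in(t,t+\delta]$ and $b\in[h(t)-\delta,h(t))$. We have
$$k(a+\varepsilon)+\varepsilon\le k(t+\eta)+\eta-\delta<b,$$
whence $h(t)\le h(a)<b<h(t)$, which is absurd.

Suppose that $h(t)<k(t-\eta)-\eta$. Then $t-\eta\ge-2$, $t<2$ and $h(t)<2-\delta$. So $G$ contains points $a'\in(t-\delta,t]$ and $b'\in(h(t),h(t)+\delta]$. We have
$$b'<k(t-\eta)-\varepsilon\le k(a'-\varepsilon)-\varepsilon,$$
whence $h(t)\ge h(a')>b'>h(t)$, which is also absurd. □

**Theorem 3.2.** *For any sets $X$, $W$ and any duality $\Delta:J^X\to J^W$,*
$$\rho(\Delta)=\sup\big(\{0\}\cup\{\varepsilon>0\mid\Delta\text{ has a cycle of depth }\varepsilon\}\big). \tag{3.1}$$
*Moreover, if $n\ge6$ and $\Delta$ has no cycle of order at most $n$, then*
$$\rho(\Delta)\le\frac{11}{\log_2n}. \tag{3.2}$$

**Proof.** Let $\Delta$ have a cycle of depth $\varepsilon>0$. By (2.4), the same pairs form a cycle of every duality that is $\varepsilon$-close to $\Delta$. By example 2.6, no such duality is a rescaled conjugation, so $\rho(\Delta)\ge\varepsilon$.

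If $\varepsilon$ exceeds the right side of (3.1), proposition 3.1 gives $\rho(\Delta)\le\varepsilon+4/N$ for every $N$. This proves (3.1).

For (3.2), apply proposition 3.1 with $\varepsilon=0$ and $N=1+\lfloor\log_6n\rfloor$, and note that $4\log_26<11$. □

**Corollary 3.3.** a) *A duality is a limit of conjugations if and only if it has no cycle.*

b) *For an operation $*$ satisfying $(\alpha)$ and $(r)$, the following statements are equivalent:*

$1°$. *Every $*$-duality, for all $X$ and $W$, is a limit of conjugations.*

$2°$. *The operation $*$ has no cycle.*

**Proof.** Part a) follows from (3.1) and remark 2.5 b). The implication $2°\Rightarrow1°$ follows from a) and (1.2). Conversely, a cycle (1.3) of $*$ is a cycle of the $*$-duality with $X=\{1,\dots,n\}$, $W=\{w\}$ and $\psi(i,w)=-c_i$. □

**Remark 3.4.** a) By corollary 3.3, being a limit of conjugations does not depend on the chosen identification of $\overline R$ with $J$. By examples 2.7 and 2.8, all $\vee$-dualities and $\perp$-dualities have this property.

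b) One might allow a separate scale at each point, that is, kernels $h_{xw}=\zeta_w^{-1}(\theta_x\dot+\gamma_{xw})$. This gains at most a factor $5$ if $\Delta$ has points $x_0,w_0$ such that all $k_{x_0w}$ and $k_{xw_0}$ are the identity. Indeed, let such $h_{xw}$ satisfy (2.4) with $\varepsilon<1$. Then $h_{x_0w}$ and $h_{xw_0}$ move points by at most $2\varepsilon$, so their constants are finite and they are homeomorphisms of $J$. The kernels
$$h_{x_0w}^{-1}\circ h_{xw}\circ h_{xw_0}^{-1}\circ h_{x_0w_0}$$
have the form (2.2), with the single scale $\theta_{x_0}$, and satisfy (2.4) with $5\varepsilon$. Hence $\rho(\Delta)\le5\varepsilon$.

Such points can be adjoined to any duality (1.2) by setting $\psi=-e$ on the new pairs. By (3.1), this does not decrease $\rho$.

## 4. Symmetric operations whose cycles are all long

For an operation $*$ satisfying $(\alpha)$, the definitions give $-b\le a\,\overline{*_l}\,c\Leftrightarrow-a\le b*c$. Hence an operation satisfying $(\alpha)$ and $(r)$ is symmetric if and only if the set
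$$T=\{(a,b,c)\in J^3\mid-c\le a*b\} \tag{4.1}$$
is invariant under permutations of the coordinates. We shall construct operations by prescribing $T$. The construction is a variant of Fodor's nilpotent minimum [4] and of Jenei's rotation [6].

Put $U=[-1,0)$. A subset of $U^3$ or $J^3$ is an *upper set* if it is stable under increasing any coordinate within $U$ or $J$, respectively.

**Lemma 4.1.** *Let $T_0$ be a relatively closed upper set in $U^3$, invariant under permutations. Let $T\subseteq J^3$ consist of the triples satisfying at least one of the following conditions:*

(i) *two of the three entries have a non-negative sum;*

(ii) *all entries are $\ge-1$, and one is $\ge0$;*

(iii) *the triple belongs to $T_0$.*

*Then $T$ is the set* (4.1) *of a symmetric operation with neutral element $-2$.*

**Proof.** The set $T$ is a closed upper set, is invariant under permutations, and contains every triple with an entry $2$. Therefore $a*b=\max\{-c\mid(a,b,c)\in T\}$ defines a commutative operation satisfying (4.1) and $(\alpha)$. For $a\le b$, conditions (i)–(iii) give
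$$a*b\ \begin{cases}=2&\text{if }a+b\ge0,\\ =b&\text{if }a+b<0,\ a<-1,\\ =1&\text{if }a+b<0,\ a\ge-1,\ b\ge0,\\ \in[0,1]&\text{if }a,b\in U.\end{cases} \tag{4.2}$$
Thus $-2$ is neutral, and $a*b\ge a\vee b$.

For associativity, it suffices to show that $(a*b)*c$ is invariant under permutations of $a,b,c$. If $(a,b,c)\in T$, it equals $2$. Let $(a,b,c)\notin T$, so that $(a*b)+c<0$.

If all entries are $\ge-1$, they lie in $U$, and the last two lines of (4.2) give $(a*b)*c=1$. Otherwise the least entry is $<-1$, and $(a*b)*c$ is the product of the other two. Indeed, if $c$ is least, the second line of (4.2) gives $(a*b)*c=a*b$. If $a$, say, is least, then $a+b<0$ because (i) fails, and the same line gives $a*b=b$. □

We shall obtain $T_0$ from a finite set of real numbers whose zero-sum triples have a single, very long dependence. Its length comes from repeated doubling, the usual source of large integer weights in threshold logic [11].

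Fix $m\ge1$. Consider the following $2m+2$ *squares* $S=(y^S_{rs})_{r,s\in\{0,1\}}$, where $0\le i<m$:
$$A_i=\begin{pmatrix}\lambda&\lambda+2^i\\ \lambda+2^i&\lambda+2^{i+1}\end{pmatrix},\qquad B_i=\begin{pmatrix}\mu+2^i&\mu\\ \mu+2^{i+1}&\mu+2^i\end{pmatrix},$$
$$C=\begin{pmatrix}\lambda+1&\lambda\\ \mu+1&\mu\end{pmatrix},\qquad D=\begin{pmatrix}\lambda&\lambda+2^m\\ \mu&\mu+2^m\end{pmatrix}.$$
Attach a real number $\xi_S$ to each square, in such a way that $1,\lambda,\mu$ and the $\xi_S$ are linearly independent over the rationals. Put
$$u_{S,r}=\xi_S+y^S_{00}-y^S_{r0},\qquad v_{S,s}=-\xi_S-y^S_{0s}.$$
Let $Y$ be the set of the $2m+4$ entries of the squares. Let $V$ consist of $Y$ and all $u_{S,r}$, $v_{S,s}$. It has $L=10m+12$ elements.

Since $y^S_{00}+y^S_{11}=y^S_{01}+y^S_{10}$, each triple
$$\{u_{S,r},\ v_{S,s},\ y^S_{rs}\} \tag{4.3}$$
has sum $0$. We call it a *tie*, *positive* if $r=s$ and *negative* if $r\ne s$. A family of ties, with repetitions, is *balanced* if each element of $V$ occurs in as many of its positive members as of its negative members.

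**Lemma 4.2.** a) *The ties are the only triples of elements of $V$, with repetitions allowed, whose sum is $0$.*

b) *A family of ties is balanced if and only if, for some integer $\nu\ge0$, it contains each tie of $A_i$ and $B_i$ exactly $2^{m-1-i}\nu$ times, each tie of $C$ exactly $2^m\nu$ times, and each tie of $D$ exactly $\nu$ times. It then has $4(3\cdot2^m-1)\nu$ members.*

**Proof.** a) In a sum of three elements of $Y$, the coefficients of $\lambda$ and $\mu$ add up to $3$, so the sum is not $0$. If a zero-sum triple involves $\xi_S$, it contains exactly one $u_{S,r}$ and one $v_{S,s}$, and these determine its third element.

b) Balance at the four numbers $u_{S,r},v_{S,s}$ means that the four ties of $S$ have a common multiplicity $\nu_S$. Balance on $Y$ then means that $\sum_S\nu_S\,\partial S=0$ in the free abelian group on $Y$, where
$$\partial S=[y^S_{00}]+[y^S_{11}]-[y^S_{01}]-[y^S_{10}].$$
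The elements $P_i=[\lambda+2^i]-[\lambda]$ and $Q_i=[\mu+2^i]-[\mu]$, $0\le i\le m$, are independent, and
$$\partial A_i=P_{i+1}-2P_i,\quad\partial B_i=2Q_i-Q_{i+1},\quad\partial C=P_0-Q_0,\quad\partial D=Q_m-P_m.$$
Comparing coefficients gives the assertion, with $\nu=\nu_D$. □

**Theorem 4.3.** *For each $m\ge1$ there is a symmetric operation $*$ on $J$, with neutral element $-2$, such that:*

a) *some $*$-duality $\Delta$, with $|X|=4m+4$ and $|W|=1$, satisfies $\rho(\Delta)\ge1/(20m+24)$;*

b) *the operation $*$ has no cycle of order at most $2^{m+2}$.*

**Proof.** Divide $U$ into $L$ intervals of length $1/L$, closed on the left and open on the right. Label them by the elements of $V$ in increasing order. Let $\ell(t)$ be the label of the interval containing $t$, and let $\hat z$ be the midpoint of the interval labelled $z$.

Let $T_0$ consist of the triples in $U^3$ whose labels either have a positive sum or form a positive tie. Increasing an entry leaves the labels unchanged or strictly increases their sum. So $T_0$ is an upper set, and it is relatively closed because the intervals are closed on the left. Let $*$ be the operation given by lemma 4.1.

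a) Let $X$ be the set of pairs $(S,r)$, and let $\Delta$ have the kernels $t\mapsto t*\hat u_{S,r}$. Let $\varepsilon<\varepsilon'<1/(2L)$ be positive. Given $(S,r)$, put $s=1-r$ and
$$c=\hat u_{S,r},\qquad(a,b)=(\hat v_{S,s},-\hat y^S_{rs}),\qquad(a',b')=(\hat v_{S,r},-\hat y^S_{rr}).$$
The labels of $(a+\varepsilon,c,-b+\varepsilon)$ form a negative tie, so $(a+\varepsilon)*c<b-\varepsilon$. The labels of $(a'-\varepsilon,c,-b'-\varepsilon')$ form a positive tie, so $(a'-\varepsilon)*c>b'+\varepsilon$.

Repeat these data $\nu_S$ times, with the multiplicities of lemma 4.2 b) for $\nu=1$. By balance, the $a$'s are a rearrangement of the $a'$'s, and the $b$'s of the $b'$'s. So $\Delta$ has a cycle of depth $\varepsilon$, and theorem 3.2 gives $\rho(\Delta)\ge1/(2L)$.

b) Consider a cycle (1.3) of $*$, of order $n$. Note that $c_i<2$. By right-continuity in both variables, we may add the same small positive number to all $a_i,b_i,a_i',b_i',c_i$. We may thus assume that none of them is an integer multiple of $1/L$. By (4.1),
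$$\tau_i=(a_i,c_i,-b_i)\notin T,\qquad\tau_i'=(a_i',c_i,-b_i')\in T.$$
For a function $g$ and a triple $\tau$, write $g(\tau)$ for the sum of the values of $g$ at the entries of $\tau$. If $g$ is odd, (2.6) gives
$$\sum_ig(\tau_i)=\sum_ig(\tau_i'). \tag{4.4}$$
We shall apply this to three functions. They need to be defined only off the multiples of $1/L$.

*First*, choose $\eta>0$ with $\eta|z|<1/3$ for all $z\in V$. Let $g_1$ be the odd non-decreasing function equal to $-3$ on $(-2,-1)$ and to $-1+\eta\ell$ on $(-1,0)$. For a triple $\tau$ with entries $t_1\le t_2\le t_3$, there are three cases.

- If $t_1<-1$, then $g_1(\tau)=-3+g_1(t_2)+g_1(t_3)$, and $\tau\in T$ exactly when $t_2+t_3\ge0$.
- If $t_1>-1$ and $t_3>0$, then $\tau\in T$ and $g_1(\tau)>-2$.
- If $\tau\in U^3$, then $g_1(\tau)=-3+\eta\,\ell(\tau)$.

In all cases, $g_1(\tau)\ge-3$ on $T$ and $g_1(\tau)\le-3$ off $T$. By (4.4), equality holds for all $\tau_i$ and $\tau_i'$. By lemma 4.2 a), each of these triples is of one of two types:

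(I) it lies in $U^3$ and its labels form a tie;

(II) $t_1<-1$ and $g_1(t_2)=-g_1(t_3)$.

*Second*, let $g_2$ be the odd function, with values in the free abelian group on $V$, equal to $0$ on $(-2,-1)$ and to $[\ell(t)]$ at $t\in(-1,0)$. The value $g_1(t)$ determines $g_2(t)$, so $g_2(\tau)=0$ for triples of type (II). The ties arising from the $\tau_i$ are negative, and those arising from the $\tau_i'$ are positive. Hence, by (4.4), the triples of type (I) give a balanced family. If this family is non-empty, lemma 4.2 b) yields $2n\ge4(3\cdot2^m-1)$, so $n>2^{m+2}$.

*Third*, suppose that all the triples are of type (II). Let $g_3$ be the odd function equal to $M^t-\frac12$ for $t<0$. For large $M$, it is increasing on the finite set of the entries and their negatives.

If $\tau\in T$, then $t_2+t_3\ge0$, so $g_3(\tau)\ge g_3(t_1)>-\frac12$. If $\tau\notin T$, then $t_2+t_3<0$, so $t_2<0$ and
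$$g_3(\tau)\le2M^{t_2}-1+g_3(t_3).$$
For large $M$ the right side is $<-\frac12$. This is clear if $t_3<0$, and if $t_3>0$ it follows from $2M^{t_2}<M^{-t_3}$. We have contradicted (4.4), so this last case does not occur. □

**Corollary 4.4.** *For $n\ge6$, let $\delta_n$ be the supremum of $\rho(\Delta)$ over all dualities without cycles of order at most $n$. Then*
$$\frac1{22\log_2n}\le\delta_n\le\frac{11}{\log_2n}.$$
*The same bounds hold if the supremum is restricted to $*$-dualities with $X$ and $W$ finite, where $*$ is symmetric and has no cycle of order at most $n$.*

**Proof.** The upper bound is (3.2). For the lower bound, take $m=\lceil\log_2n\rceil-2$ in theorem 4.3. Then $2^{m+2}\ge n$ and $20m+24<22\log_2n$. □

**Remark 4.5.** a) In particular, no bound on the order of cycles suffices in corollary 3.3, even for symmetric operations.

b) The operations of theorem 4.3 are right-continuous triangular conorms on $J$, and they are not pointwise limits of continuous ones. Indeed, an additively generated conorm has no cycle, by (2.6). A cycle consists of finitely many strict inequalities, so a pointwise limit of operations without cycles has none. By [8], every continuous conorm is a uniform limit of additively generated ones.

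## 5. The role of the neutral element

The neutral element of $\dot+$ is the fixed point of the change of sign. We show that, for symmetric operations, this property is enough to exclude cycles.

Symmetric operations with $e=0$ are, up to reversing the order, odd involutive commutative residuated chains. Their structure was described by Jenei [7]. The function $\sigma$ below is his local unit function, and the two cases in the proof reflect his classification of layers. The argument itself is self-contained.

**Proposition 5.1.** *A symmetric operation with neutral element $0$ has no cycle.*

**Proof.** Put $\sigma(t)=-(t*(-t))$. The invariance of (4.1) under permutations gives
$$a\le b\Leftrightarrow0\le(-a)*b,\qquad\qquad t\le b*t\Leftrightarrow\sigma(t)\le b. \tag{5.1}$$
In the second equivalence, take successively $b=0$, $b=\sigma(t)$ and $b=\sigma(t)*\sigma(t)$. We find that $\sigma(t)\le0$, that $t*\sigma(t)=t$, and that $\sigma(t)$ is idempotent.

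For an idempotent $r$, the set $J_r=\{t\mid t*r=t\}$ is a monoid with neutral element $r$. It contains every product having a factor in $J_r$.

A cycle is a finite family of inequalities $u_j<v_j$ between products, in which the factors of the $u_j$, taken together, are a rearrangement of those of the $v_j$. Let $F$ be the set of these factors, and put $p=\min\sigma(F)$ and $q=-p$. Then
$$p\le0\le z*(-z)\le q\qquad(z\in F).$$
Call $z\in F$ *major* if $\sigma(z)=p$. Major elements exist and belong to $J_p$. From (5.1) and monotonicity we get
$$t<q\Leftrightarrow t*p<0,\qquad p\le t\Leftrightarrow0\le t*q,\qquad(t\in J_p,\ t<0)\Rightarrow t\le p. \tag{5.2}$$
We need two facts.

(A) *If $z\in F$ is not major, then $z*p$ is invertible in $J_p$.* Indeed, $t=z*(-z)*p$ belongs to $J_p$ and satisfies $p\le t<0$. So $t=p$, by (5.2).

(B) *If $t\in J_p$ is not invertible in $J_p$, then $t*q=t$.* Otherwise $t*q>t$. Put $y=-(t*q)$. By (5.1), $y*t<0$ and $0\le y*t*q$. By (5.2), $y*t=p$, so $y*p$ is an inverse of $t$.

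We now choose an idempotent $r$ and an element $z_0\in F\cap J_r$ such that $z*r$ is invertible in $J_r$ for every $z\in F$.

*Case 1: $z*p$ is invertible in $J_p$ for every $z\in F$.* Take $r=p$, and let $z_0$ be any major element.

*Case 2: $z_0*p$ is not invertible in $J_p$ for some $z_0\in F$.* By (A), $z_0$ is major. Then $q=z_0*(-z_0)$ belongs to $J_p$, and it is not invertible there because $z_0$ is not. By (B), $z_0*q=z_0$ and $q*q=q$. For $z\in F$ we have $q\le z*(-z)*q\le q*q=q$, so $z*q$ is invertible in $J_q$. Take $r=q$.

In both cases, the inequalities $u_j*r\le v_j*r$ hold in the totally ordered group of invertible elements of $J_r$. The product of their left sides equals the product of their right sides. Hence $u_j*r=v_j*r$ for every $j$.

In case 1, choose $j$ such that $z_0$ is a factor of $v_j$. Then $v_j=v_j*p=u_j*p\le u_j$. In case 2, choose $j$ such that $z_0$ is a factor of $u_j$. Then $u_j=u_j*q=v_j*q\ge v_j$. Both conclusions contradict $u_j<v_j$. □

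Under $(\alpha)$, the greatest element is absorbing and cannot be neutral. The next theorem covers all the other values. We state it on $\overline R$.

**Theorem 5.2.** *For $e\in[-\infty,+\infty)$, the following statements are equivalent:*

$1°$. *For every symmetric operation $*$ on $\overline R$ with neutral element $e$, every $*$-duality is a limit of conjugations.*

$2°$. *$e=0$.*

**Proof.** The implication $2°\Rightarrow1°$ follows from proposition 5.1 and corollary 3.3. Theorem 4.3 shows that $1°$ fails for $e=-\infty$.

Odd increasing homeomorphisms of $\overline R$ preserve symmetry and cycles. It is therefore enough to construct two symmetric operations with cycles, one with a finite negative neutral element and one with a finite positive neutral element. Let $*$ be an operation on $J$ given by theorem 4.3. In what follows we regard $J$ simply as a subinterval of $R$.

Extend $*$ to an operation $\circ$ on $[-4,4)$ as follows. If $|a|\vee|b|>2$, let $a\circ b$ be the argument of larger absolute value, and let it be $|a|$ if $a=-b$. This operation is commutative, non-decreasing and right-continuous in each variable, and has the neutral element $-2$.

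Suppose that $M=|a|\vee|b|\vee|c|>2$. Then $(a\circ b)\circ c$ equals $M$ if $M\in\{a,b,c\}$, and $-M$ otherwise. Also, $-c\le a\circ b$ holds exactly when $M\in\{a,b,c\}$. Together with the properties of $*$ on $J$, this shows that $\circ$ is associative and that the relation $-c\le a\circ b$ is invariant under permutations.

Write each real $t$ as $8n_t+s_t$, with $n_t$ an integer and $s_t\in[-4,4)$. For $\kappa\in\{0,1\}$, define
$$a\bullet b=8(n_a+n_b-\kappa)+(s_a\circ s_b)\qquad(a,b\in R),$$
and put $a\bullet b=a\dot+b$ if $a$ or $b$ is infinite. This lexicographic product satisfies $(\alpha)$ and $(r)$. Its neutral element is $8\kappa-2$, that is, $-2$ or $6$.

For real $a,b,c$, the number $(s_a\circ s_b)+s_c$ lies in $[-8,8)$. Hence $-c\le a\bullet b$ holds if and only if
$$n_a+n_b+n_c>\kappa,\qquad\text{or}\qquad n_a+n_b+n_c=\kappa\ \text{ and }\ -s_c\le s_a\circ s_b.$$
For a triple with an infinite entry, it holds if and only if one entry is $+\infty$. These conditions are invariant under permutations, so $\bullet$ is symmetric.

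Finally, $a\bullet(8\kappa+c)=a*c$ for $a,c\in J$. The cycle found in the proof of theorem 4.3 a) is therefore also a cycle of $\bullet$. By corollary 3.3, some $\bullet$-duality is not a limit of conjugations. □
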